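# Exact Stepsize Conditions for Single-Point Convergence of Asynchronous Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yu, Wan, and Sutton proved that asynchronous stochastic approximation (SA) converges to a single equilibrium under four strict inequalities relating the stepsizes, the update schedule, and the bias to the Lipschitz constant $L$ of the mean field. We show that none of these inequalities can be relaxed, even to allow equality. More generally, in their framework, stepsizes $\alpha_n$ and bias levels $\delta_n$ guarantee convergence to a point if and only if
$$\sum_n\alpha_n(n\alpha_n+\delta_n)\exp\Big(L\sum_{k<n}\alpha_k\Big)<\infty.$$
This condition remains necessary for $C^\infty$ mean fields, and also for mean fields whose equilibria are all Lyapunov stable. For fields with both properties, the exact condition is that the series converge with some positive number in place of $L$. Each counterexample uses a single source of error: Gaussian noise, bias, or the order of the updates.

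**Keywords:** asynchronous stochastic approximation, shadowing, continuum of equilibria, semistability, counterexamples

## 1 Introduction

Asynchronous SA algorithms seek a zero of a function $h:\mathbb R^d\to\mathbb R^d$ by updating a few components at a time from noisy evaluations of $h$. In the framework of Borkar [6] and Borkar and Meyn [7], they are analyzed through the ordinary differential equation (ODE) $\dot x=h(x)$. If its equilibrium set $E_h$ is globally asymptotically stable, the iterates approach $E_h$. In average-reward reinforcement learning (RL), this set can be a continuum, so the iterates might keep moving along it.

Suppose that every ODE solution converges to a point. This paper determines when the iterates are guaranteed to do the same.

### 1.1 Shadowing Thresholds: Prior Work and Our Result

Hirsch [9], Benaïm [1, 2], and Benaïm and Hirsch [4] showed that a perturbed trajectory is asymptotic to one ODE solution if the perturbation decays faster than the flow contracts. Yu, Wan, and Sutton [14, Thm. 2.3] extended this *shadowing* approach to asynchronous SA with stepsizes $1/(An)$ or $1/(An\ln n)$. Their conditions compare several decay rates with the Lipschitz constant of $h$. The resulting stepsize restrictions have been carried into RL algorithms [13, 15].

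Convergence to a point asks for less than the exponentially accurate tracking that this proof delivers. One might therefore expect the thresholds to be artifacts of the method. The earlier nonconvergence examples known to us do not decide this. The closest is Thieme's [12], in which a decaying perturbation carries solutions around a cycle of equilibria and connecting orbits. Global asymptotic stability of $E_h$ excludes such cycles. Dereich and Kassing [8, Sec. 4] construct a nonconvergent diffusion, but its noise decays only like $1/t$ in ODE time.

We prove that all the thresholds in [14, Thm. 2.3] are exact. We also obtain a necessary and sufficient condition covering every stepsize sequence allowed by the framework.

### 1.2 Smoothness and Semistability: Prior Work and Our Result

Two extra hypotheses might be expected to remove the thresholds. One is smoothness. The other is *semistability* [5], which adds Lyapunov stability of every equilibrium. For $C^1$ fields, Benaïm [3, Sec. 3] obtains shadowing whenever the dynamical spectrum of the whole limit set has a gap between the error rate and zero.

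We show that neither hypothesis alone improves the thresholds. Together they eliminate the dependence on the Lipschitz constant, and we find the exact condition in this case too. Its sufficiency proof localizes the spectral-gap idea of [3] at a single limit point.

### 1.3 Summary of Contributions and Paper Organization

The contributions are:

1. Exact criteria for single-point convergence (Thm. 2.1), which also identify stepsizes that work without knowledge of the Lipschitz constant.
2. Counterexamples driven separately by asynchrony, bias, and Gaussian noise (Thm. 2.2), which establish the sharpness of each inequality in [14, Thm. 2.3] (Cor. 2.1).

Section 2 states the results. Section 3 constructs the counterexamples, Sec. 4 proves sufficiency, and Sec. 5 discusses what remains open.

**Notation:** We write $\|\cdot\|$ for the infinity norm and $|\cdot|$ for the Euclidean norm, and use the same symbols for the induced matrix norms. The vector of ones is $\mathbf 1$. The relation $a_n\asymp b_n$ means that $a_n/b_n$ is bounded above and away from zero.

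## 2 Single-Point Convergence: Criteria and Counterexamples

### 2.1 Algorithmic Framework

At iteration $n$, a nonempty set $Y_n\subset\{1,\dots,d\}$ is selected. Let $\nu(n,i)$ count the indices $k<n$ with $i\in Y_k$. Components outside $Y_n$ keep their values, and
$$x_{n+1}(i)=x_n(i)+\alpha_{\nu(n,i)}\big(h_i(x_n)+M_{n+1}(i)+\epsilon_{n+1}(i)\big),\qquad i\in Y_n.\tag{2.1}$$
The sequences $x_n,Y_n,M_n,\epsilon_n$ are adapted to a filtration $\{\mathcal F_n\}$. Put $t_n:=\sum_{k<n}\alpha_k$. The following assumptions are those of [14], with the bias measured against a deterministic sequence.

**Assumption 2.1 (Mean field).**

(i) The function $h$ has a finite Lipschitz constant $L_h$ under $\|\cdot\|$. The limit $h_\infty(x)=\lim_{c\to\infty}h(cx)/c$ exists, and the origin is globally asymptotically stable for $\dot x=h_\infty(x)$.

(ii) The set $E_h=h^{-1}(0)$ is globally asymptotically stable for $\dot x=h(x)$, and every solution converges to a point.

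**Assumption 2.2 (Noise).** The $M_n$ are integrable, $\mathbb E[M_{n+1}\mid\mathcal F_n]=0$, and
$$\mathbb E[\|M_{n+1}\|^2\mid\mathcal F_n]\le K_n(1+\|x_n\|^2),\qquad \|\epsilon_{n+1}\|\le K\delta_n(1+\|x_n\|).$$
Here $K_n$ is $\mathcal F_n$-measurable, $K$ and $\sup_nK_n$ are almost surely (a.s.) finite, and $\delta_n\ge0$ is deterministic with $\delta_n\to0$.

**Assumption 2.3 (Stepsizes).** The $\alpha_n>0$ are eventually nonincreasing, $\sum_n\alpha_n=\infty$, and $\sum_n\alpha_n^2<\infty$. For each $c\in(0,1)$, we have $\sup_n\alpha_{\lfloor cn\rfloor}/\alpha_n<\infty$ and $t_{\lfloor cn\rfloor}/t_n\to1$.

**Assumption 2.4 (Schedule).**

(i) For some deterministic $\Delta>0$, $\liminf_n\nu(n,i)/n\ge\Delta$ a.s. for all $i$.

(ii) For $c>0$, let $N(n,c):=\min\{m>n:\sum_{k=n}^m\alpha_k\ge c\}$. For all $i,j$, the ratio
$$\sum_{k=\nu(n,i)}^{\nu(N(n,c),i)}\alpha_k\Big/\sum_{k=\nu(n,j)}^{\nu(N(n,c),j)}\alpha_k$$
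converges a.s. as $n\to\infty$.

Under these assumptions, $\{x_n\}$ is a.s. bounded and all its limit points lie in $E_h$ [14, Thm. 2.1, Cor. 2.1]. This is the only SA result used in our proofs.

The theorem whose sharpness we study is [14, Thm. 2.3]. Suppose also that $\limsup_n(\ln\delta_n)/t_n\le\mu_\delta<0$. The theorem gives a.s. convergence to a point if $\mu_\delta<-L_h$ and one of the following holds:

- *Class 1:* $\alpha_n=1/(An)$ and $\nu(n,i)/n=p_i+O(n^{-\gamma})$ a.s. for some $p_i>0$, with $A>2L_h$ and $\gamma A>L_h$.
- *Class 2:* $\alpha_n=1/(An\ln n)$, with $A>L_h$.

### 2.2 Results

Fix $L>0$, stepsizes satisfying Assum. 2.3, and a sequence $\delta_n\to0$. Let $\mathcal H_L$ consist of all $h$, in all dimensions, that satisfy Assum. 2.1 with $L_h\le L$. Call $h\in\mathcal H_L$ *semistable* if every point of $E_h$ is Lyapunov stable.

We say that *convergence is guaranteed* on a subclass of $\mathcal H_L$ if $\{x_n\}$ converges a.s. for every $h$ in it, every $x_0$, and all noises and schedules satisfying Assums. 2.2 and 2.4. Define
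$$S(\mu):=\sum_n\alpha_n(n\alpha_n+\delta_n)e^{\mu t_n}.$$

**Theorem 2.1.**

(i) *Convergence is guaranteed on $\mathcal H_L$ if and only if $S(L)<\infty$. The same equivalence holds for the semistable members of $\mathcal H_L$, and for its $C^\infty$ members.*

(ii) *Convergence is guaranteed on the semistable $C^1$ members of $\mathcal H_L$ if and only if $S(\mu)<\infty$ for some $\mu>0$. The same equivalence holds with $C^\infty$ in place of $C^1$.*

For the counterexamples we consider three scenarios. Each has one source of error and an associated series $D(\mu)$.

**(A) Asynchrony only.** Fix $\gamma\in[0,1)$. Here $M_n=\epsilon_n=0$. We may choose any deterministic schedule satisfying Assum. 2.4 and $\nu(n,i)/n=\frac12+O(n^{-\gamma})$. Set $D(\mu):=\sum_n n^{1-\gamma}\alpha_n^2e^{\mu t_n}$.

**(B) Bias only.** All components are updated at every iteration, and $M_n=0$. We may choose any deterministic bias with $\|\epsilon_{n+1}\|\le\delta_n$. Set $D(\mu):=\sum_n\alpha_n\delta_ne^{\mu t_n}$.

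**(G) Gaussian noise only.** All components are updated at every iteration, $\epsilon_n=0$, and $M_n=\zeta_n\mathbf 1$. The $\zeta_n$ are i.i.d. centered Gaussian variables with any given positive variance. Set $D(\mu):=\sum_n\alpha_n^2e^{2\mu t_n}$.

**Theorem 2.2.** *In each scenario, the following hold for a suitable $x_0$ and, in (A) or (B), a suitable schedule or bias.*

(i) *If $D(L)=\infty$, there is a semistable $h\in\mathcal H_L$ on $\mathbb R^4$ for which $\{x_n\}$ a.s. does not converge.*

(ii) *If $D(L)=\infty$, there is a $C^\infty$ field $h\in\mathcal H_L$ on $\mathbb R^6$ for which $\{x_n\}$ does not converge. In (G), this happens with probability at least $3/4$.*

(iii) *If $D(\mu)=\infty$ for all $\mu>0$, the field in (i) can be taken $C^\infty$.*

*In all cases $L_h=L$.*

The necessity statements in Thm. 2.1 follow at once. Indeed, $S$ is the sum of the series for (A) with $\gamma=0$ and the series for (B), and both are nondecreasing in $\mu$.

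### 2.3 Applications to Specific Stepsizes

**Corollary 2.1.** *Prescribe $L_h=L$ and parameter values that violate any one of the four inequalities in [14, Thm. 2.3], possibly with equality. Then a.s. convergence can fail while all the other hypotheses hold. The field can be chosen semistable, or chosen $C^\infty$.*

*Proof.* We have $e^{t_n}\asymp n^{1/A}$ in class 1 and $e^{t_n}\asymp(\ln n)^{1/A}$ in class 2. In each row below, the series diverges and Thm. 2.2 applies.

| Violation | Scenario | Order of the $n$th term of $D(L)$ |
|---|---|---|
| Class 1, $A\le2L$ | (G) | $n^{-2+2L/A}$ |
| Class 1, $\gamma A\le L$ | (A) | $n^{-1-\gamma+L/A}$ |
| Class 2, $A\le L$ | (A), $\gamma=0$ | $n^{-1}(\ln n)^{-2+L/A}$ |
| $\mu_\delta\ge-L$ | (B), $\delta_n=e^{\mu_\delta t_n}$ | $\alpha_ne^{(L+\mu_\delta)t_n}$ |

In the second row, the remaining hypothesis $A>2L$ gives $\gamma<1/2$, so (A) is available. ∎

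**Remark 2.1 (The cost of asynchrony).** Synchronous SA with class-2 stepsizes and no bias converges for every $A>0$ [14, Rem. 2.6(a)]. When $A\le L$, the order of the updates alone can destroy this convergence.

**Remark 2.2 (Larger stepsizes).** For $\alpha_n=1/(An)$, we have $S(\mu)=\infty$ for all $\mu>0$. Thus no value of $A$ guarantees convergence under Assum. 2.4 alone, even for smooth semistable fields. For $\alpha_n=(\ln n)/n$, which is noted in [15] to lie beyond the shadowing analysis, Thm. 2.2(iii) gives such a counterexample already in scenario (G).

**Remark 2.3 (Stepsizes that need no tuning).** If $\alpha_n=1/(n\ln n\ln\ln n)$ for large $n$, and $\delta_n=O((\ln n)^{-c})$ for some $c>0$, then $S(L)<\infty$ for every $L$.

## 3 Proof of Theorem 2.2

Replacing $(\alpha_n,h,M_n,\epsilon_n)$ by $(L\alpha_n,h/L,M_n/L,\epsilon_n/L)$ leaves the iterates unchanged. We therefore take $L=1$.

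Our fields have a coordinate $y$ whose sign is constant along every ODE solution. A slowly shrinking rotation serves as a clock. It alternates long periods in which $y$ contracts with periods in which another coordinate records the sign of $y$. Divergence of $D$ allows the algorithm's errors to reset this sign during each contraction. We design the remaining coordinates so that a constant sign leads to convergence and suitably varying signs do not. The use of long periods with different rates is in the spirit of Perron's classical example [11].

### 3.1 The Vector Fields

Let $d\in\{4,6\}$, and let $B$ be a $d\times(d-1)$ matrix whose columns form an orthonormal basis of $\mathbf 1^\perp$. We use the coordinates
$$x=y\mathbf 1+Bu,\qquad y=y(x):=\mathbf 1^\top x/d,\qquad u:=B^\top x.$$
An ODE $\dot y=-f(y,u)$, $\dot u=G(y,u)$ corresponds to $h=-f\mathbf 1+BG$. The first two coordinates of $u$ form a complex number $w$. For $w\ne0$, the *clock* is $s:=-\ln|w|$.

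Fix $\omega:=1/20$ and four $C^\infty$ functions on $\mathbb R$:

- $\psi$ is nondecreasing, zero on $(-\infty,0]$, positive on $(0,\infty)$, and equal to $1$ on $[\frac14,\infty)$.
- $\chi$ is odd, $0\le\chi'\le1$, $\chi(t)=t$ on $[0,\frac12]$, and $\chi=1$ on $[2,\infty)$.
- $p$ is odd, $0\le p'\le1$, $p=0$ on $[0,1]$, $p>0$ on $(1,\infty)$, and $p'=1$ on $[2,\infty)$.
- $\Theta$ takes values in $[-\frac12,\frac12]$ and is $6$-periodic on $[0,\infty)$. It equals $\frac12$ on $[\frac34,\frac{13}4]$ and $-\frac12$ on $(-\infty,\frac14]\cup[\frac{15}4,\frac{25}4]$.

Unless stated otherwise, $O(\cdot)$ constants in this section depend only on these choices. We fix $\eta>0$ sufficiently small in terms of them.

The construction has positive *parameters* $v_j$ and $\lambda_k$, $j,k\ge0$. With $v_{-1}:=\eta$ and $\lambda_{-1}:=1$, we require
$$\begin{gathered}v_j\le\min\{v_{j-1},\eta e^{-j^2}\},\qquad v_{6k+5}\le\eta e^{-(6k+5)^2}\lambda_k^{k+1},\\ \lambda_k\le\min\{\eta e^{-6k-13},\ \lambda_{k-1}e^{-4/v_{6k+3}}\}.\end{gathered}\tag{3.1}$$
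We will choose the $v_j$ in order, inserting $\lambda_k$ just before $v_{6k+5}$. At each choice, (3.1) only imposes an upper bound.

Define the clock speed by $v(s):=\eta$ for $s\le0$ and
$$v(s):=v_{j-1}+(v_j-v_{j-1})\psi(s-j-\tfrac14),\qquad s\in[j,j+1],\ j\ge0.$$
Let $\Psi_k(s):=\psi(s-6k-\frac{11}2)$. Its derivative is supported in $[6k+\frac{11}2,6k+\frac{23}4]$, which we call the $k$th *window*. There $v=v_{6k+5}$.

All our fields have
$$\dot y=-f,\qquad f:=\eta y\,\psi(y^2-4r^2)+a\,r\chi(y/r),\qquad \dot w=(\mathrm i\omega-v(s))w,\tag{3.2}$$
with $r$ and $a$ specified below. At $w=0$, every term involving $s$ is defined to be zero.

**Family I** ($d=4$, $u=(w,\theta)$). Put
$$r:=\eta\chi(|w|),\qquad c_k:=\frac{(-1)^k}{10\sqrt{k+1}},\qquad \xi_k:=\chi(y/\lambda_k).$$
Let $a:=\mu_k\psi(\Theta(s))$ for $s\in[6k,6k+6]$, and $a:=0$ for $s\le0$. The last equation is
$$\dot\theta=-\omega p(\theta)+\sum_kc_kv(s)\Psi_k'(s)\xi_k.\tag{3.3}$$
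We take $\mu_k:=1$ for Thm. 2.2(i), and $\mu_k:=e^{-k^2}$ for Thm. 2.2(iii).

**Family II** ($d=6$, $u=(w,\theta,m)$, $m=(m_1,m_2)$). This family is for Thm. 2.2(ii). Put
$$r:=\eta,\quad a:=\psi(\theta),\quad \mu_k:=1,\quad c_k:=\frac1{10(k+1)},\quad \xi_k:=\psi(-\theta)\chi(y/\lambda_k).$$
The remaining equations are
$$\begin{aligned}\dot\theta&=-\omega p(\theta)+v(s)\Theta'(s)\,\psi(1-|m|^2),\\ \dot m_1&=-\omega p(m_1)+\sum_kc_kv(s)\Psi_k'(s)\xi_k,\\ \dot m_2&=-\omega p(m_2)+\sum_kc_kv(s)\Psi_k'(s)(1-\xi_k^2).\end{aligned}\tag{3.4}$$

In both families, $0\le a\le1$ and $r\le\eta$. Also $r\ge\eta|w|/6$ when $|w|\le3$, and $r\ge\eta|w|/2$ when $|w|\le1$. Hence
$$f=ay\ \text{ if }0<|w|\le3,\ |y|\le\eta|w|/12;\qquad\quad \lambda_k\le r\ \text{ if }s\le6k+12.\tag{3.5}$$

**Lemma 3.1.** *For all parameters satisfying (3.1), $h$ satisfies Assum. 2.1(i) with $L_h=1$, and $0\le\partial_yf\le1$. The field is $C^\infty$ in Family II, and in Family I when $\mu_k=e^{-k^2}$.*

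*Proof.* Consider the terms of $G$ that contain $v$. For $s\in[j,j+1]$, their derivatives of order $n$ are bounded by $C_nv_{j-1}e^{nj}$, or, for the window terms, by $C_nv_je^{nj}\lambda_k^{-n}$ with $j=6k+5$. By (3.1), these bounds are $O(\eta)$ for $n\le1$, and they tend to zero as $j\to\infty$ for each $n$. Thus these terms extend smoothly by zero to $\{w=0\}$.

The function $r^2$ is smooth, so the first term of $f$ is smooth. The second is smooth in Family II. In Family I it is continuous everywhere and smooth off $\{w=0\}$. For $s\in[6k,6k+6]$, its derivatives of order $n$ are bounded by $C_{n,\eta}\mu_ke^{6kn}$. It is therefore smooth everywhere when $\mu_k=e^{-k^2}$.

The $y$-derivative of the first term of $f$ is nonnegative, is $O(\eta)$, and vanishes for $|y|\le2r$. That of the second lies in $[0,a]$ and vanishes for $|y|\ge2r$. So $0\le\partial_yf\le1$. Moreover, $\partial_yG=O(\eta)$, and it is nonzero only in a window, at points with $a=0$ and $|y|\le2\lambda_k\le2r$. At such points $\partial_yf=0$.

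We also have $\nabla_uf=O(\eta)$. In Family I this follows from $|\nabla r|\le\eta$, $r|\nabla a|=O(\eta)$, and the boundedness of $\chi(t)-t\chi'(t)$. Finally, $|\partial_uG|\le\omega+O(\eta)$. Off $\{w=0\}$ we thus obtain
$$|\partial_yf|+|\partial_yG|\le1,\qquad |\nabla_uf|+|\partial_uG|\le1/d.$$

Consequently each row of $Dh$ has the form $(c/d)\mathbf 1^\top+b^\top$, where $|c|\le1$, $b\perp\mathbf 1$, and $\|b\|\le1/d$. Its $\ell_1$ norm is convex in $c$ and equals $1$ at $c=\pm1$. Hence $\|Dh\|\le1$. Since $h$ is continuous and $\{w=0\}$ has codimension two, $L_h\le1$. Equality holds because $Dh\,\mathbf 1=-\mathbf 1$ at points with $w\neq0$, $y=0$, and $a=1$.

Lastly, $h$ differs by a bounded function from a linear map with eigenvalues $-\eta$, $-\eta\pm\mathrm i\omega$, and $-\omega$. This map is $h_\infty$. ∎

**Lemma 3.2.** *For all parameters satisfying (3.1), $h\in\mathcal H_1$. The fields of Family I are semistable.*

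*Proof.* Along a solution, $y$ keeps its sign and $|y|$ is nonincreasing, so $y$ converges. If $w\equiv0$, the other coordinates solve $\dot z=-\omega p(z)$ and converge. Otherwise $\dot s=v(s)>0$, so $s\to\infty$ and $|w|\downarrow0$. The forcing terms in (3.3) and (3.4) then tend to zero, so $\theta,m_1,m_2$ approach $[-1,1]$. We show that they converge.

*Family I.* In the $k$th window, $f=0$ for $|y|\le2\lambda_k$. Thus either $y$ is constant there or $|y|>2\lambda_k$ throughout. In both cases $\xi_k$ is constant in the window, and we now use $\xi_k$ for that value.

Between windows $k-1$ and $k$, (3.5) gives $|f|\le a|y|$ whenever $|y|\le2\lambda_{k-1}$. On this stretch, $a$ vanishes unless $s\in[6k,6k+4]$, so $\int a\,dt\le4/v_{6k+3}$. By (3.1), the quantity $\min\{|y|,2\lambda_{k-1}\}$ retains at least the fraction $\lambda_k/\lambda_{k-1}$ of its value. Hence $|\xi_k|\ge|\xi_{k-1}|$.

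The $\xi_k$ have a common sign, and the $c_k$ alternate with decreasing magnitude. Summation by parts gives $|\sum_{k=k_1}^{k_2}c_k\xi_k|\le|c_{k_1}|$. Allowing for two partial windows, the forcing in (3.3) has integral at most $3|c_k|$ in absolute value over any time interval on which $s\ge6k$.

For $\theta^*\in[-1,1]$, the term $-\omega p(\theta)$ never points away from $\theta^*$. Integrate (3.3) from the last time in $[t',t]$ at which $\theta=\theta^*$, or from $t'$ if there is none. This gives
$$|\theta(t)-\theta^*|\le|\theta(t')-\theta^*|+3|c_k|\qquad\text{if }t\ge t',\ s(t')\ge6k.\tag{3.6}$$
Taking $\theta^*$ to be a limit point proves convergence. Here $E_h=\{y=0,\ w=0,\ |\theta|\le1\}$. Each of these points is Lyapunov stable by (3.6) and the monotonicity of $|y|$ and $|w|$.

*Family II.* Consider $\dot z=-\omega p(z)+g(t)$ with $0\le g(t)\to0$. A solution is nondecreasing while $z\le1$ and cannot leave $[1,\infty)$. So it converges, and if $\int g=\infty$, then eventually $z\ge1$. This applies to $m_2$ and, after a possible sign change, to $m_1$.

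Since $|\xi_k|+1-\xi_k^2\ge1$ and $\sum_kc_k=\infty$, at least one of the two forcing terms has infinite integral. Thus eventually $|m|\ge1$. From then on $\dot\theta=-\omega p(\theta)$, and $\theta$ converges.

*Stability of $E_h$.* A solution bounded on $(-\infty,0]$ must have $w\equiv0$. Its coordinates $\theta,m_1,m_2$ must then be constants in $[-1,1]$. As $f$ is nondecreasing in $y$, the coordinate $y$ must be constant too.

Suppose the compact set $E_h$ were not Lyapunov stable. Solutions starting ever closer to it would first reach some fixed positive distance from it at times tending to infinity. Shifting these times to zero and passing to a subsequence would give a nonconstant solution bounded on $(-\infty,0]$, which is impossible. ∎

### 3.2 Reduction of the Three Scenarios to One Recursion

Let
$$\mathcal R:=\{x:\ 0<|w|\le2,\ \ |y|\le\eta|w|/20,\ \ |\theta|\le\tfrac34,\ \ |m|\le\tfrac34\}.$$
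Here and below, conditions on $m$ are omitted in Family I. The next lemma uses the classical commutator error of a splitting scheme to push $y$ in either direction.

**Lemma 3.3.** *Let $x\in\mathcal R$ and $\sigma\in\{-1,1\}$. Let $\beta_1,\dots,\beta_q>0$ have sum $\tau\le\eta^2$, with $\sum_l\beta_l^2\le\eta\tau^2$. There is an ordered partition of the components into two nonempty groups with the following property. If the first group is updated $q$ times without noise using these stepsizes, and then the second group likewise, the result is $x+\tau h(x)+e$, where*
$$e=O(\tau^2),\qquad \sigma y(e)\ge c_*\tau^2|w|,\qquad c_*:=\omega^2/(4d^{3/2}).$$

*Proof.* Let $J$ be the linear map that multiplies $y$ by $-a(x)$, $w$ by $\mathrm i\omega$, and the other coordinates by zero. Let $W$ be the same map with $a(x)$ replaced by zero. By (3.1) and (3.5),
$$g:=h(x)=Wx+O(\eta|w|).$$
All intermediate iterates therefore lie in a ball of radius $O(\tau|w|)$ about $x$. On this ball, $f=ay$, the $p$-terms vanish, and $a$ varies by $O(\tau)$. The derivative bounds in the proof of Lem. 3.1 give $Dh=J+O(\eta)$ there.

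Let $P$ be the coordinate projection for the first group, and let $Q=I-P$. After stepsizes totaling $\tau'$ in the first half, the displacement from $x$ is $\tau'Pg+O(\tau^2|w|)$. At the corresponding point of the second half, it is $\tau Pg+\tau'Qg+O(\tau^2|w|)$.

Substitute these displacements into $h(x')=g+J(x'-x)+O(\eta\tau|w|)$ and sum the updates. Since $\sum_{l'<l}\beta_{l'}\beta_l=\tau^2/2+O(\eta\tau^2)$, we get
$$\begin{aligned}e&=\tfrac{\tau^2}2(PJP+QJQ+2QJP)g+O(\eta\tau^2|w|)\\&=\tfrac{\tau^2}2(J+JP-PJ)Wx+O(\eta\tau^2|w|).\end{aligned}$$

We have $y(Wx)=0$ and $y(Jz)=-a\,y(z)$ for all $z$. If the first group is $\{i\}$, it follows that
$$y(e)=-\frac{\tau^2}{2d}\big((aI+J)Wx\big)_i+O(\eta\tau^2|w|).$$
Exchanging the groups reverses the sign of the leading term. The vector $(aI+J)Wx$ has Euclidean norm $|a+\mathrm i\omega|\,\omega|w|\ge\omega^2|w|$. Choose $i$ to index its largest entry in absolute value, and choose the order of the groups according to $\sigma$. ∎

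**Lemma 3.4.** *Fix a scenario, a family, and $\rho\in(0,\eta^4]$. There are an initial point and numbers $\tau_n>0$, $b_n\ge0$, all independent of the parameters, with*
$$\sum_n\tau_n=\infty,\qquad\sum_n(\tau_n^2+b_n)\le\rho,$$
*such that the algorithm can be run with a subsequence $\{X_n\}$ of its iterates satisfying*
$$X_{n+1}=X_n+\tau_nh(X_n)+e_n.\tag{3.7}$$
*At $X_0$ we have $s\in[0,\frac18]$, with $\theta=0$ in Family I and $(\theta,m)=(-\frac12,0)$ in Family II. With $T_n:=\sum_{l<n}\tau_l$ and $\mu>0$, the following also hold.*

(a) *In (A) and (B), $y(X_0)=0$. Whenever $X_n\in\mathcal R$, either sign $\sigma$ can be prescribed so that*
$$e_n=O(b_n),\qquad \sigma y(e_n)\ge c_*b_n|w(X_n)|.\tag{3.8}$$
*If $D(\mu)=\infty$, then $\sum_nb_ne^{\mu T_n}=\infty$.*

(b) *In (G), $b_n=0$ and $e_n=\tau_n\zeta_n'\mathbf 1$, where $\{\zeta'_n\}$ is a deterministic shift of $\{\zeta_n\}$. If $D(\mu)=\infty$, then $\sum_n\tau_n^2e^{2\mu T_n}=\infty$.*

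*Proof.* Start with $y=0$, the stated values of $\theta$ and $m$, and $|w|$ large. Update all components, without bias, until the first index $l_0$ with $|w|\le1$.

Before $l_0$, the coordinates $\theta,m$ do not move, and in (A) and (B) neither does $y$. Step $l$ multiplies $w$ by $1+\alpha_l(\mathrm i\omega-\eta)$. These factors have modulus at least $1/2$, they tend to $1$, and their product tends to zero. So $l_0$ is finite and deterministic. By increasing the initial $|w|$, we can make $l_0$ as large as needed and ensure $s\in[0,\frac18]$ at $X_0:=x_{l_0}$.

In (G) and (B), take $X_n=x_l$ and $\tau_n=\alpha_l$, where $l=l_0+n$. This proves (b). In (B), choose the bias so that $e_n=\sigma b_n\mathbf 1$, with
$$b_n:=\alpha_l\delta_l\ \text{ if }\sum_l\alpha_l\delta_l<\infty,\qquad b_n:=\frac{\alpha_l\delta_l}{(1+t_{l+1})^2}\ \text{ otherwise}.$$
The $b_n$ are summable. In the second case, $\sum_nb_ne^{\mu T_n}$ diverges for every $\mu>0$. This proves (a) for (B).

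For (A), the constants in the rest of this proof may depend on the stepsizes. Assumption 2.3 implies $t_\nu=\nu^{o(1)}$ and $\alpha_\nu=O(\nu^{-1/2})$. Hence
$$q(\nu):=\big\lceil\min\{\nu^{1-\gamma},\,(\alpha_\nu t_\nu^2)^{-1}\}\big\rceil$$
tends to infinity, and $q(\nu)\le\nu$. Put $\nu_0=l_0$ and $\nu_{n+1}=\nu_n+q(\nu_n)$. Step $n$ of (3.7) is the block of Lem. 3.3 with stepsizes $\alpha_l$, $\nu_n\le l<\nu_{n+1}$. Every component has been updated $\nu_n$ times at the start of this block, so the block agrees with (2.1). Set $b_n:=\tau_n^2$.

Within the block, $\alpha_l\asymp\alpha_{\nu_n}$. Therefore
$$\tau_n\asymp\min\{\nu_n^{1-\gamma}\alpha_{\nu_n},\,t_{\nu_n}^{-2}\},\qquad \sum_{l=\nu_n}^{\nu_{n+1}-1}\alpha_l^2\asymp\frac{\tau_n^2}{q(\nu_n)},\qquad \sum_n\tau_n^2=O(1/t_{l_0}).$$
For large $l_0$, the hypotheses of Lem. 3.3 and the bound by $\rho$ hold.

Now let $D(\mu)=\infty$. If the minimum in the last display equals $t_{\nu_n}^{-2}$ infinitely often, the terms $\tau_n^2e^{\mu T_n}$ are unbounded. Otherwise, for large $n$, this term is comparable to the part of $D(\mu)$ with indices in $[\nu_n,\nu_{n+1})$. In both cases $\sum_nb_ne^{\mu T_n}=\infty$.

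It remains to check the schedule. At an iteration $l$ in block $n$, we have $\nu(l,i)\ge\nu_n\ge l/4$ and $|\nu(l,i)-l/2|\le l_0+q(\nu_n)$. This gives Assum. 2.4(i) and the required frequency rate. The values $t_{\nu(l,i)}$ for different $i$ differ by at most $\tau_n\to0$. So the $d$ sums in Assum. 2.4(ii) differ by $o(1)$. Their total is eventually at least $c$, because $Y_l\ne\varnothing$ and $\alpha_{\nu(l,i)}\ge\alpha_l$ for large $l$. Their ratios therefore tend to $1$. ∎

### 3.3 Choice of Parameters and Proof Completion

The hypotheses of Thm. 2.2 give $D(\mu_k)=\infty$ for all $k$. Fix $\rho$ sufficiently small in terms of $\eta$.

We first study (3.7) with two modifications. In (A) and (B), we set $e_n=0$ if $X_n\notin\mathcal R$. In Family II, we replace the factor $\psi(1-|m|^2)$ by $1$. We will verify at the end that these modifications have no effect on the paths of interest. Subscripts $n$ on $y,w,s,\theta,m,a$ denote values at $X_n$.

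Let $N_j:=\min\{n:s_n\ge j\}$. *Stage $j$* consists of the indices $N_j\le n<N_{j+1}$, and *cycle $k$* consists of stages $6k,\dots,6k+5$. In (G), the noise acts directly only on $y$, so $s_n$, $a_n$, and $N_j$ are deterministic. We will maintain
$$R_{N_j}\le\rho e^{-2j},\qquad\text{where }R_n:=\sum_{l\ge n}(\tau_l^2+b_l).\tag{3.9}$$
This holds for $j=0$.

**Lemma 3.5.** *Suppose (3.9) holds up to index $j$. Then:*

(i) *$N_{j+1}<\infty$, $T_{N_{j+1}}-T_{N_j}\ge1/(4v_j)$, and $j-\frac14<s_n<j+1$ throughout stage $j$.*

(ii) *For $\Phi=\Theta$ or $\Phi=\Psi_k$, and $N_j\le n\le N_{j+1}$,*
$$\sum_{l=N_j}^{n-1}\tau_lv(s_l)\Phi'(s_l)=\Phi(s_n)-\Phi(s_{N_j})+O(\rho e^{-j}).$$

(iii) *In Family II, $\theta_n=\Theta(s_n)+O(\rho)$ for $n\le N_{j+1}$.*

(iv) *Throughout stage $j$, $a_n=\mu_k$ if $j\in\{6k+1,6k+2\}$, and $a_n=0$ if $j\in\{6k+4,6k+5\}$.*

*Proof.* In stage $j$ we have $w_{n+1}/w_n=1+\tau_n(\mathrm i\omega-v(s_n))+O(e^jb_n)$. Thus
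$$s_{n+1}-s_n=\tau_nv(s_n)+O(\tau_n^2+e^jb_n).$$
By (3.9), the errors total $O(\rho e^{-j})$ and each increment is $O(\sqrt\rho)$. In particular, by induction the stage starts with $s\in[j,j+\frac18]$. The speed is at least $v_j$ during the stage, and equals $v_j$ on $[j+\frac12,j+1]$. This proves (i).

Taylor's formula gives (ii). Summing (ii) over the stages gives (iii) by induction on $n$, since $p(\theta_n)=0$ as long as (iii) holds. Part (iv) follows from (i), (iii), and the definition of $\Theta$. ∎

The trajectory up to $N_j$ uses $h$ only on $\{s\le j+\frac14\}$, including at the intermediate points of blocks. It is therefore unaffected by $v_j$, by $\lambda_k$ with $6k+5\ge j$, and by all later parameters. By Lem. 3.5(i), choosing $v_j$ small makes $N_{j+1}$ exceed any prescribed number. We call this *making stage $j$ long*. We always make it long enough that (3.1) holds and (3.9) holds for $j+1$.

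**What the windows record.** We will assign a sign $\sigma_k$ to each cycle. Call cycle $k$ *successful* if $\sigma_ky_n\ge2\lambda_k$ throughout stage $6k+5$. Put
$$U_k:=\sum_{l<k}c_l\sigma_l.$$
The $k$th window is visited only in stage $6k+5$. In a successful cycle, $\xi_k=\sigma_k$ there. By Lem. 3.5(ii), the window forcing accumulated by $\theta$ in Family I, or by $m_1$ in Family II, up to step $n$ of this stage is
$$c_k\sigma_k\Psi_k(s_n)+O(\rho e^{-6k}).\tag{3.10}$$
The forcing of $m_2$ is zero. The terms $e_n$ contribute $O(\rho)$ in total to these coordinates. Consequently, if all cycles before $k$ are successful and $\max_{l\le k}|U_l|\le\frac12$, then
$$|\theta_n|,|m_n|\le\tfrac34\ \ (n\le N_{6k+5}),\qquad\text{and in Family I, }\ \theta_{N_{6k}}=U_k+O(\rho).\tag{3.11}$$

**Making $y$ small.** Let
$$V_n:=\sup_{n\le n'\le n''}\Big|\sum_{l=n'}^{n''}y(e_l)\Big|.$$
In (A) and (B), $V_n=O(R_n)$ uniformly in the parameters. In (G), $V_n$ does not depend on the parameters and tends to zero a.s.

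Write $f(X_n)=g_ny_n$ with $g_n\in[0,1]$, taking $g_n=1$ if $y_n=0$. Then $y_{n+1}=(1-\tau_ng_n)y_n+y(e_n)$, and summation by parts gives
$$|y_{n'}|\le|y_n|\prod_{l=n}^{n'-1}(1-\tau_lg_l)+V_n,\qquad n'\ge n.\tag{3.12}$$

In stage $6k+1$, (3.2) gives $f/y\ge\mu_kr/2$ for $0<|y|\le1$, and $f/y\ge\eta$ for $|y|>1$. So $g_n\ge\kappa_k$ there, for some $\kappa_k>0$ independent of the parameters. With $N:=N_{6k+2}$, (3.12) yields
$$|y_N|\le(|y_0|+V_0)e^{-\kappa_k(T_N-T_n)}+V_n,\qquad N_{6k+1}\le n\le N.$$
Take $n$ large, and then make stage $6k+1$ long. We obtain
$$|y_N|+V_N\le\rho e^{-6k}.\tag{3.13}$$
This holds surely in (A) and (B). In (G), we make it hold with probability at least $1-\pi_k$, where $\pi_k:=2^{-k}/60$.

By (3.12) and (3.5), the bound (3.13) implies
$$|y_n|\le\eta|w_n|/20\quad\text{and}\quad f(X_n)=a_ny_n,\qquad N\le n<N_{6k+8}.\tag{3.14}$$
In (A) and (B), the same conclusions hold for $n<N_2$, because $y_0=0$ and $V_0=O(\rho)$. On the range in (3.14), the recursion for $y$ has the solution
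$$y_n=\Pi_n(y_N+Z_n),\qquad \Pi_n:=\prod_{l=N}^{n-1}(1-\tau_la_l),\qquad Z_n:=\sum_{l=N}^{n-1}\frac{y(e_l)}{\Pi_{l+1}}.\tag{3.15}$$
By Lem. 3.5(iv), $1/\Pi_{l+1}\ge e^{\mu_k(T_l-T_N)}$ in stage $6k+2$. In stages $6k+4$ and $6k+5$, $\Pi_n$ equals the positive constant $\Pi_*:=\Pi_{N_{6k+4}}$.

*Proof of Thm. 2.2 in (A) and (B).* Choose the signs in advance so that $|U_k|\le\frac12$ for all $k$, while $U_k\ge\frac14$ and $U_k\le-\frac14$ each occur infinitely often. This is possible because $|c_k|\le\frac1{10}$ and $\sum_k|c_k|=\infty$. During cycle $k$, use (3.8) with $\sigma=\sigma_k$.

Suppose the earlier cycles are successful. By (3.11) and (3.14), $X_n\in\mathcal R$ throughout stage $6k+2$. Hence
$$\sigma_kZ_{N_{6k+3}}\ge c_*e^{-6k-3}\sum_{l=N}^{N_{6k+3}-1}b_le^{\mu_k(T_l-T_N)}.$$
The series diverges, so we can make this stage long enough that the right side exceeds $1$.

For the rest of the cycle, $\sigma_kZ_n$ is nondecreasing. Since $|y_N|\le\frac12$, (3.15) gives $\sigma_ky_n\ge\Pi_*/2$ throughout stage $6k+5$. Choosing $\lambda_k\le\Pi_*/4$ makes cycle $k$ successful.

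By induction, every cycle is successful and $X_n\in\mathcal R$ for all $n$. The modifications therefore have no effect, and $\{X_n\}$ is a subsequence of the actual iterates. The coordinate $\theta_n$ does not converge, by (3.11) in Family I and by Lem. 3.5(iii) in Family II. ∎

*Proof of Thm. 2.2 in (G).* The variables $Z_n$ defined in (3.15) are centered Gaussian, with nondecreasing variances. At $n=N_{6k+3}$, the variance is at least
$$\operatorname{Var}(\zeta_1)\sum_{l=N}^{N_{6k+3}-1}\tau_l^2e^{2\mu_k(T_l-T_N)}.$$
Make stage $6k+2$ long enough that $\mathbb P(|Z_n|\le3)\le\pi_k$ for all $n\ge N_{6k+3}$. Later, once $\Pi_*$ is determined, make stage $6k+4$ long enough that $\mathbb P(V_{N_{6k+5}}>\Pi_*)\le\pi_k$. Define
$$\sigma_k:=\operatorname{sgn}Z_{N_{6k+5}},$$
and choose $\lambda_k\le\Pi_*/2$.

Outside an event of probability at most $3\pi_k$, we have $\sigma_ky_n\ge\Pi_*(3-1)-\Pi_*=\Pi_*$ throughout stage $6k+5$, so the cycle is successful. The $\sigma_k$ are independent fair signs, because they are signs of centered Gaussian sums over disjoint deterministic sets of indices.

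In Family I, neither modification applies. By the Borel–Cantelli lemma, a.s. all but finitely many cycles are successful. Since $\sum_kc_k^2=\infty$, the random signed sums $U_k$ are a.s. unbounded above and below. If $\theta_n\le1$ for all large $n$, then eventually $-p(\theta_n)\ge0$. By (3.10), $\theta_{N_{6k}}-U_k$ would be bounded below, a contradiction. Thus $\theta_n>1$ infinitely often. Symmetrically, $\theta_n<-1$ infinitely often.

In Family II, all cycles are successful with probability at least $1-3\sum_k\pi_k=0.9$. Kolmogorov's inequality gives
$$\mathbb P\big(\sup_k|U_k|>\tfrac12\big)\le4\sum_kc_k^2<0.1.$$
With probability at least $0.8$, (3.11) therefore gives $|m_n|\le\frac34$ for all $n$. On this event the modified recursion agrees with the actual one, and $\theta_n$ does not converge by Lem. 3.5(iii). ∎

## 4 Sufficiency in Theorem 2.1 via Shadowing

### 4.1 Correcting for Asynchrony and Noise

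We absorb the martingale noise and the lags of the local clocks into a change of variables, in the manner of the perturbed-state method [10].

**Lemma 4.1.** *Let Assums. 2.1–2.4 hold, and let $S(\mu)<\infty$ for some $\mu>0$. Almost surely, there is a continuous, piecewise linear path $\hat x$ with $\hat x(t_n)-x_n\to0$ whose defect $e(t):=\dot{\hat x}(t)-h(\hat x(t))$ satisfies*
$$\int_0^\infty e^{\mu t}\|e(t)\|\,dt<\infty.\tag{4.1}$$

*Proof.* Let $\Lambda_n$ be the diagonal matrix with entries $\alpha_{\nu(n,i)}$ for $i\in Y_n$ and zero otherwise. Let $H_n$ be the diagonal matrix with entries $t_n-t_{\nu(n,i)}$. Then
$$H_{n+1}-H_n=\alpha_nI-\Lambda_n.$$
Assumptions 2.3 and 2.4(i) give $\|\Lambda_n\|=O(\alpha_n)$ and $\|H_n\|+\|H_{n+1}\|=O(n\alpha_n)$ a.s., with path-dependent constants. Also $n\alpha_n\to0$, because $n^2\alpha_n^2=O(\sum_{n/2\le k\le n}k\alpha_k^2)$.

We claim that $Q_n:=\sum_{k\ge n}\Lambda_kM_{k+1}$ is well defined and
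$$\sum_n\alpha_ne^{\mu t_n}\big(\|Q_n\|+n\alpha_n\|M_{n+1}\|\big)<\infty\quad\text{a.s.}\tag{4.2}$$
For an integer $C$, multiply $M_{n+1}$ by the indicator of the $\mathcal F_n$-event $\{\|x_n\|\le C,\ K_n\le C,\ \|\Lambda_n\|\le C\alpha_n\}$. Almost surely, for some $C$, this changes no term. It thus suffices to prove the claim for each such truncated sequence.

The truncated martingale differences have uniformly bounded second moments. So the series defining $Q_n$ converges a.s. and in $L^2$, and
$$\mathbb E\|Q_n\|^2=O\Big(\sum_{k\ge n}\alpha_k^2\Big)=O(n^{-1}e^{-\mu t_n}),$$
where the last bound uses $S(\mu)<\infty$. By the Cauchy–Schwarz inequality,
$$\sum_{n\ge1}\alpha_nn^{-1/2}e^{\mu t_n/2}\le S(\mu)^{1/2}\Big(\sum_{n\ge1}n^{-2}\Big)^{1/2}<\infty.$$
Hence the truncated version of (4.2) has finite expectation, proving the claim.

Define $\hat x(t_n):=x_n+H_nh(x_n)+Q_n$ and interpolate linearly. Then $\hat x(t_n)-x_n\to0$, and
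$$\hat x(t_{n+1})-\hat x(t_n)=\alpha_nh(x_n)+\Lambda_n\epsilon_{n+1}+H_{n+1}\big(h(x_{n+1})-h(x_n)\big).$$
On $(t_n,t_{n+1})$, for $n\ge1$, both $\dot{\hat x}(t)-h(x_n)$ and $\hat x(t)-x_n$ are therefore
$$O\big(n\alpha_n(1+\|M_{n+1}\|)+\delta_n+\|Q_n\|\big).$$
The same bound holds for $e(t)$. Now (4.1) follows from (4.2) and $S(\mu)<\infty$. ∎

### 4.2 Proof for Theorem 2.1(i)

This is an integral form of Hirsch's argument [9]; see also [14, Prop. 4.1]. Apply Lem. 4.1 with $\mu=L$. Let $\phi_t$ be the flow of $h$, and put $I(t):=\int_t^\infty e^{Ls}\|e(s)\|\,ds$, which tends to zero. Gronwall's inequality in reverse time gives
$$\|\phi_{t-t'}(\hat x(t'))-\hat x(t)\|\le e^{-Lt}I(t),\qquad t'\ge t.\tag{4.3}$$

The map $\phi_{-t}$ has Lipschitz constant at most $e^{Lt}$. So the points $z_t:=\phi_{-t}(\hat x(t))$ satisfy $\|z_{t'}-z_t\|\le I(t)$ and converge to some $z_*$. Letting $t'\to\infty$ in (4.3) yields $\|\phi_t(z_*)-\hat x(t)\|\to0$. The solution $\phi_t(z_*)$ converges by Assum. 2.1(ii), and hence so does $x_n$. ∎

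### 4.3 Proof for Theorem 2.1(ii)

Let $h$ be $C^1$ and semistable, and fix a path on which Lem. 4.1 holds. The iterates have a limit point in $E_h$, which we translate to $0$. We apply the Lyapunov–Perron method near this point.

Put $J:=Dh(0)$. Choose $\beta\in(0,\mu)$ so that $J+\beta I$ has no eigenvalue on the imaginary axis. Let $P_-$ and $P_+$ be its stable and unstable projections, and define
$$\Gamma(t):=e^{t(J+\beta I)}P_-\ \ (t\ge0),\qquad \Gamma(t):=-e^{t(J+\beta I)}P_+\ \ (t<0).$$
Let $C$ bound both $\sup_t\|\Gamma(t)\|$ and $\int_{\mathbb R}\|\Gamma(t)\|\,dt$.

Choose $r_0>0$ so that $\|Dh-J\|\le1/(2C)$ on the cube $\{\|x\|\le r_0\}$. Let $\pi$ be coordinatewise truncation to this cube, and put
$$g(x):=h(\pi(x))-J\pi(x),\qquad \tilde h(x):=Jx+g(x).$$
Then $g$ has Lipschitz constant at most $1/(2C)$, and $\tilde h=h$ on the cube.

For $T\ge0$, let $\tilde x$ solve $\dot{\tilde x}=\tilde h(\tilde x)+e$ on $[T,\infty)$ with $\tilde x(T)=\hat x(T)$. On bounded continuous functions $q:[T,\infty)\to\mathbb R^d$, the map
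$$q\mapsto\int_T^\infty\Gamma(\cdot-s)e^{\beta s}\Big[g\big(\tilde x(s)+e^{-\beta s}q(s)\big)-g(\tilde x(s))-e(s)\Big]ds$$
is a contraction with modulus $1/2$. Let $q$ be its fixed point, and put $z(t):=\tilde x(t)+e^{-\beta t}q(t)$. Differentiation shows that $\dot z=\tilde h(z)$. Moreover,
$$\sup_{t\ge T}\|z(t)-\tilde x(t)\|\le2C\int_T^\infty e^{\beta s}\|e(s)\|\,ds,\tag{4.4}$$
and the right side tends to zero as $T\to\infty$.

Fix $0<\kappa<r_0/2$. Since $0$ is a limit point of $\hat x$, we can choose $T$ so that $z(T)$ is as close to $0$ as desired and the right side of (4.4) is less than $\kappa$. Lyapunov stability of $0$ then gives $\|z(t)\|<\kappa$ for all $t\ge T$.

Thus $\|\tilde x(t)\|<2\kappa<r_0$ for $t\ge T$. In this cube, $\tilde x$ solves the same equation as $\hat x$, so the two paths coincide. As $\kappa$ is arbitrary, $\hat x(t)\to0$, and therefore $x_n\to0$. ∎

## 5 Discussion

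The thresholds of [14, Thm. 2.3] are exactly those that its hypotheses require. Theorem 2.1 replaces them, for general stepsizes and schedules, by a single series condition. In that series, asynchrony has the same effect as a bias of size $n\alpha_n$, the possible lag of a local clock.

These are worst-case results. Our fields depend on the stepsizes, and they are not derived from Markov decision processes, so weaker conditions may suffice for particular RL algorithms. Any such improvement must use more than the Lipschitz constant and semistability. We have not determined the smallest dimension in which counterexamples exist, or an exact series condition for synchronous SA with martingale noise alone and arbitrary stepsizes.
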